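# UPPER CONTINUITY OF ASYMPTOTIC DIRECTIONS: EXACT CONDITIONS AND CONVERSE THEOREMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R_M(w)$ be the asymptotic cone of a subset $M(w)$ of a normed space. We determine the closed convex sets $C$ for which $R_M$ is conically, or cosmically, upper continuous at $w_0$ whenever $M$ is an Attouch–Wets continuous map with closed convex values and $M(w_0)=C$. For an arbitrary lower continuous map and $w_0$ outside a meager set, we show that asymptotic compactness of the single set $M(w_0)$ implies cosmic upper continuity. We also characterize the maps of the form $R_M$, for lower continuous $M$ in separable spaces and for Mosco continuous convex-valued $M$ in separable reflexive spaces.

*Key words and phrases.* Asymptotic cone, recession cone, cosmic continuity, firm set, generic continuity, reflexive space.

## 1. Introduction

Asymptotic cones describe the behavior of sets far from the origin; their history, from Steinitz onward, is traced in [10]. They do not depend continuously on the set, even for plane convex sets (see Ghomi [8]). In finite dimensions their convergence has been studied by Rockafellar and Wets [16, 17], and the related problem for positive hulls by Luc and Wets [11]. Adly, Ernst and Théra [1] used recession cones in reflexive spaces to study the stability of variational inequalities. Penot [15] introduced firm asymptotic cones as a metric substitute for asymptotic compactness and applied them to boundedness and existence questions.

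In normed spaces the basic convergence result is due to Luc and Penot [10, Theorem 3.7]. Let $M$ be a set-valued map and let $R_M(w)$ be the asymptotic cone of $M(w)$. They prove that $R_M$ is cosmically, hence conically, upper continuous at $w_0$ in two cases: when $M$ is recessively upper continuous at $w_0$, and when $M$ is asymptotically compact at $w_0$ and $R_M$ is closed there. The first condition is by its definition a stronger form of the conclusion. In the second, $R_M$ is closed if $M$ is closed, lower continuous and convex-valued [10, Theorem 3.4]. The compactness assumption, however, involves all nearby values at once, and it forces $R_M(w_0)$ to be locally compact.

Our aim is to replace this assumption by conditions on the set $M(w_0)$, to decide when these are necessary, and to find out which maps $R_M$ can occur. Section 2 collects definitions and three lemmas. The main results are in Section 3. There we prove an estimate, free of compactness, that contains the convex case of the theorem of Luc and Penot. For Attouch–Wets continuous maps with closed convex values we obtain the exact conditions on $M(w_0)$ that guarantee each kind of upper continuity. We then treat arbitrary lower continuous maps outside a meager set of parameters. Section 4 contains converse theorems, for arbitrary sets in separable spaces and for convex sets in separable reflexive spaces. Section 5 identifies the Banach spaces in which Mosco continuous convex-valued maps need no assumption on their values. The last section comments on the weak topology and on the cases left open.

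## 2. Cone-valued maps and firm sets

In what follows $\Omega$ is a nonempty metrizable space and $X\ne\{0\}$ is a real normed space, with closed unit ball $B$, unit sphere $S$ and dual $X^*$. Products carry the max norm. Set-valued maps have nonempty values, and cones contain $0$. We put $\nu(x)=x/\|x\|$ and $e(A,C)=\sup_{x\in A}d(x,C)$, with $\sup\emptyset=0$. For cones $P,K$ we put $\theta(P,K)=e(P\cap B,K)$.

The asymptotic cone $\operatorname{Rec}A$ consists of the limits of sequences $t_nx_n$ with $x_n\in A$ and $t_n\downarrow0$. It is closed, and its unit vectors are the limits of $\nu(x_n)$ with $x_n\in A$, $\|x_n\|\to\infty$. If $A$ is closed and convex and $a\in A$, then $\operatorname{Rec}A=\{v:a+tv\in A\text{ for all }t\ge0\}$. We write $R_M(w)=\operatorname{Rec}M(w)$.

We use the following notions (see [2], [10], [15]). Here $M$ and $R$ are maps from $\Omega$ to $X$, and $R$ is cone-valued.

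a) $M$ is *lower continuous* at $w_0$ if each open set meeting $M(w_0)$ meets $M(w)$ for $w$ near $w_0$. It is *closed* (resp. *weakly closed*) at $w_0$ if $w_n\to w_0$, $x_n\in M(w_n)$ and $x_n\to x$ in norm (resp. weakly) imply $x\in M(w_0)$.

b) $M$ is *boundedly continuous* (or Attouch–Wets continuous) at $w_0$ if, for each $r>0$, both $e(M(w)\cap rB,M(w_0))$ and $e(M(w_0)\cap rB,M(w))$ tend to $0$ as $w\to w_0$. This implies lower continuity at $w_0$.

c) $R$ is *cosmically* (resp. *weakly cosmically*) *upper continuous* at $w_0$ if each open (resp. weakly open) set containing $R(w_0)\cap B$ contains $R(w)\cap B$ for $w$ near $w_0$. It is *conically upper continuous* at $w_0$ if $\theta(R(w),R(w_0))\to0$ as $w\to w_0$.

d) $M$ is *recessively upper continuous* at $w_0$ if each open set containing $R_M(w_0)\cap B$ contains $\operatorname{Rec}(M(W))\cap B$ for some neighborhood $W$ of $w_0$.

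e) $M$ is *asymptotically compact* at $w_0$ if $(\nu(x_n))$ has a convergent subsequence whenever $w_n\to w_0$, $x_n\in M(w_n)$ and $\|x_n\|\to\infty$. A set is asymptotically compact if the corresponding constant map is.

f) For a nonempty set $C$ with $K=\operatorname{Rec}C$, let
$$\varphi_C(r)=\sup\{d(\nu(x),K):x\in C,\ \|x\|>r\},\qquad \varphi(C)=\lim_{r\to\infty}\varphi_C(r).$$
Following Penot [15], we call $C$ *firm* if $\varphi(C)=0$. The number $\varphi(C)$ is invariant under translations. Similarly, let
$$\alpha(M,w_0)=\inf_{W,\,r}\ \sup\{d(\nu(x),R_M(w_0)):x\in M(W),\ \|x\|>r\},$$
where $W$ runs over the neighborhoods of $w_0$ and $r>0$. We call $M$ *firm at* $w_0$ if $\alpha(M,w_0)=0$.

The first lemma is the form, for cones, of a classical criterion for upper continuity (Choquet [4], Dolecki and Rolewicz [5]). Its last two assertions are in [10, Proposition 2.1].

**Lemma 2.1.** *Let $R$ be cone-valued, with $K=R(w_0)$ closed. Then $R$ is cosmically upper continuous at $w_0$ if and only if every sequence of unit vectors $v_n\in R(w_n)\setminus K$ with $w_n\to w_0$ has a cluster point in $K$. Hence cosmic upper continuity implies conic upper continuity. The converse holds if $K\cap B$ is compact.*

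*Proof.* If such a sequence has no cluster point in $K$, the complement of its closure is an open set containing $K\cap B$ but none of the sets $R(w_n)\cap B$.

Conversely, assume the sequential condition. Suppose that $U\supseteq K\cap B$ is open, $w_n\to w_0$ and $y_n\in(R(w_n)\cap B)\setminus U$. Then $y_n\notin K$. Along a subsequence, $\nu(y_n)\to v\in K$ and $\|y_n\|\to s\le1$. Thus $y_n\to sv\in U$, which is impossible.

Finally, conic upper continuity means that $d(v_n,K)\to0$ for all sequences as in the statement. The last two assertions follow. □

The next lemma relates firmness to compactness; for i), compare [15].

**Lemma 2.2.** *Let $C=M(w_0)$ and $K=\operatorname{Rec}C$.*

*i) $C$ is asymptotically compact if and only if it is firm and $K\cap B$ is compact.*

*ii) $\limsup_{w\to w_0}\theta(R_M(w),K)\le\inf_W\theta(\operatorname{Rec}M(W),K)\le\alpha(M,w_0)$.*

*iii) If $M$ is firm at $w_0$ and $K\cap B$ is compact, then $M$ is asymptotically compact and recessively upper continuous at $w_0$, and $R_M$ is cosmically upper continuous at $w_0$.*

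*Proof.* Assertion ii) follows from the description of the unit vectors of an asymptotic cone.

In iii), the vectors $\nu(x_n)$ of definition e) approach the compact set $K\cap2B$, so they have a convergent subsequence. By compactness again, each open set containing $K\cap B$ contains $\{v\in B:d(v,K)\le\varepsilon\}$ for some $\varepsilon>0$. Now ii) gives both continuity properties.

Sufficiency in i) is iii) for a constant map. Conversely, let $C$ be asymptotically compact. Every sequence $\nu(x_n)$ with $x_n\in C$ and $\|x_n\|\to\infty$ has a cluster point, which lies in $K$. Thus $C$ is firm. Given $v_n\in K\cap S$, choose $x_n\in C$ with $\|x_n\|>n$ and $\|\nu(x_n)-v_n\|<1/n$. Then $(v_n)$ has a convergent subsequence, so $K\cap B$ is compact. □

For quantitative statements we use a cosmic distance of the kind considered in [14], [16]. Put
$$\widehat A=\operatorname{cl}\{(\lambda x,\lambda):x\in A,\ \lambda\ge0\}\subseteq X\times\mathbb R,\qquad \Delta(A,C)=\max\{\theta(\widehat A,\widehat C),\theta(\widehat C,\widehat A)\}.$$
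A *gauge* is a lower semicontinuous sublinear function $p:X\to[0,\infty]$ with $p(0)=0$. The closed convex sets containing $0$ are exactly the sets $C_p=\{x:p(x)\le1\}$, and $\operatorname{Rec}C_p=\{v:p(v)=0\}$.

**Lemma 2.3.** *i) If $\Delta(M(w),M(w_0))\to0$ as $w\to w_0$, then $M$ is boundedly continuous at $w_0$.*

*ii) If two gauges satisfy $p\le q+\delta\|\cdot\|$ and $q\le p+\delta\|\cdot\|$, then $\Delta(C_p,C_q)\le\delta$.*

*Proof.* Let $\theta(\widehat A,\widehat C)<\delta$, $r\ge1$, $\delta r\le1/2$ and $x\in A\cap rB$. There are $y\in C$ and $\lambda\ge0$ with $\|x-\lambda y\|<\delta r$ and $|1-\lambda|<\delta r$. Then $\lambda\ge1/2$ and
$$\|x-y\|\le2(\|\lambda x-x\|+\|x-\lambda y\|)\le4\delta r^2.$$
This proves i).

For ii), observe that $\widehat{C_p}$ is the epigraph of $p$. If $(x,\lambda)$ lies in it and $\|x\|\le1$, then $(x,\lambda+\delta)$ lies in the epigraph of $q$. The same holds with $p$ and $q$ exchanged. □

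## 3. Upper continuity of asymptotic directions

We first consider maps satisfying a weak form of convexity:

(S) There are $\rho>0$ and a neighborhood $W_0$ of $w_0$ such that $d(\lambda x,M(w))<\rho$ for all $w\in W_0$, $x\in M(w)$ and $\lambda\in[0,1]$.

This holds if each $M(w)$, $w\in W_0$, is star-shaped about a point of norm less than $\rho$. In particular it holds if the values are convex and $d(0,M(w))$ is bounded near $w_0$. We measure the failure of upper continuity on large balls by
$$\eta(M,w_0)=\liminf_{t\to\infty}\ \frac1t\ \limsup_{w\to w_0}\ e(M(w)\cap tB,M(w_0))\in[0,1].$$

**Theorem 3.1.** *Assume (S). Put $C=M(w_0)$, $K=\operatorname{Rec}C$, $\varphi=\varphi(C)$ and $\eta=\eta(M,w_0)$. Then*
$$\max\{\varphi,\eta\}\le\alpha(M,w_0)\le\eta+(1+\eta)\varphi. \tag{1}$$
*Thus $M$ is firm at $w_0$ if and only if $C$ is firm and $\eta=0$. In that case $R_M$ is conically upper continuous at $w_0$, and it is cosmically upper continuous there if $K\cap B$ is compact.*

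*Proof.* Write $\alpha=\alpha(M,w_0)$ and fix $\varepsilon>0$. Clearly $\varphi\le\alpha$. By the definition of $\alpha$, there are a neighborhood $W$ of $w_0$ and $r>0$ such that
$$d(x,K)\le(\alpha+\varepsilon)\|x\|+r\qquad(x\in M(W)).$$
Condition (S) at $w_0$ gives $d(v,C)\le\rho$ for all $v\in K$. Hence $e(M(w)\cap tB,C)\le(\alpha+\varepsilon)t+r+\rho$ for $w\in W$. It follows that $\eta\le\alpha$.

For the upper bound, choose $r'>0$ such that $d(z,K)\le(\varphi+\varepsilon)\|z\|+r'$ for all $z\in C$. There are arbitrarily large $t>\rho$ for which some neighborhood $W_t\subseteq W_0$ of $w_0$ satisfies
$$e(M(w)\cap tB,C)<(\eta+\varepsilon)t\qquad(w\in W_t).$$
Let $w\in W_t$ and $x\in M(w)$ with $\|x\|>t$. By (S) there is $y\in M(w)$ with $\|y-(t-\rho)\nu(x)\|<\rho$. Since $\|y\|<t$, there is $z\in C$ with $\|y-z\|<(\eta+\varepsilon)t$. Then $\|z\|\le(1+\eta+\varepsilon)t$, and therefore
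$$(t-\rho)\,d(\nu(x),K)\le\rho+(\eta+\varepsilon)t+(\varphi+\varepsilon)(1+\eta+\varepsilon)t+r'.$$
So $(t-\rho)\alpha$ is at most the right-hand side. Divide by $t$, let $t\to\infty$ through the admissible values, and let $\varepsilon\to0$. This proves (1). The remaining assertions follow from Lemma 2.2. □

The theorem contains the convex case of [10, Theorem 3.7 ii)]. There $M$ is convex-valued near $w_0$, and closed and asymptotically compact at $w_0$. Moreover, either $M$ is lower continuous at $w_0$ or its nearby values meet a fixed compact set. Thus (S) holds and $K\cap B$ is compact. Let $w_n\to w_0$, $x_n\in M(w_n)$ and $\|x_n\|\to\infty$. Along a subsequence, $\nu(x_n)\to v$ and there are $a_n\in M(w_n)$ tending to some $a\in C$. For $t\ge0$, closedness gives
$$a+tv=\lim\big(a_n+t(x_n-a_n)/\|x_n\|\big)\in C.$$
Hence $v\in K$. This shows that $\alpha(M,w_0)=0$, so $\varphi=\eta=0$.

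The term $\eta$ cannot be omitted. In $\ell^2$, the map $M(0)=\{0\}$, $M(1/n)=\mathbb R_+e_n$ is closed and lower continuous, and $M(0)$ is firm. Yet $R_M$ is not conically upper continuous at $0$.

**Corollary 3.2.** *If $M$ is convex-valued near $w_0$ and boundedly continuous at $w_0$, then $\alpha(M,w_0)=\varphi(M(w_0))$.*

*Proof.* Condition (S) holds and $\eta=0$. □

For an example without compactness, let $L(w)$ be a norm continuous family of bounded operators on a Hilbert space $H$. Suppose that $L(w_0)$ has closed range and infinite dimensional kernel. The map
$$M(w)=\{(x,s)\in H\times\mathbb R:\|L(w)x\|^2\le s\}$$
is boundedly continuous, as one sees by adjusting $s$. The cone $K=\ker L(w_0)\times\mathbb R_+$ is not locally compact. But $d((x,s),K)\le c\sqrt s$ on $M(w_0)$ for some constant $c$, so $M(w_0)$ is firm and $R_M$ is conically upper continuous at $w_0$.

The function $\varphi_C$ also governs the rate of convergence.

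**Theorem 3.3.** *Let $C\subseteq X$ be nonempty, $K=\operatorname{Rec}C$ and $0<\delta<1$.*

*i) Every nonempty set $A$ with $\theta(\widehat A,\widehat C)<\delta$ satisfies*
$$\theta(\operatorname{Rec}A,K)\le\delta+(1+\delta)\varphi_C(\delta^{-1}-1).$$

*ii) Suppose that $C$ is closed and convex and $0\in C$. Let $\mu_C(\delta)$ be the supremum of $\theta(\operatorname{Rec}A,K)$ over the nonempty closed convex sets $A$ with $\Delta(A,C)<\delta$. Then*
$$\varphi_C(\delta^{-1})\le\mu_C(\delta)\le\delta+(1+\delta)\varphi_C(\delta^{-1}-1).$$

*Proof.* If $v\in\operatorname{Rec}A$ is a unit vector, then $(v,0)\in\widehat A$. So there are $y\in C$ and $0\le\lambda<\delta$ with $\|v-\lambda y\|<\delta$. Then $1-\delta<\lambda\|y\|<1+\delta$, whence $\|y\|>\delta^{-1}-1$. The inequality $d(v,K)\le\delta+\lambda\|y\|\,d(\nu(y),K)$ gives i).

It remains to prove the lower bound in ii). Write $C=C_p$ and take $x\in C$ with $\|x\|>1/\delta$. Choose $f\in X^*$ with $f(x)=1$ and $\|f\|=1/\|x\|$. The function $q=\max\{p-f,0\}$ is a gauge, and Lemma 2.3 gives $\Delta(C_q,C)\le\|f\|<\delta$. Since $q(x)=0$, we have $\nu(x)\in\operatorname{Rec}C_q$. Thus $\mu_C(\delta)\ge d(\nu(x),K)$. □

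In the setting of ii), let $0<\gamma\le1$. Then $\mu_C(\delta)=O(\delta^\gamma)$ as $\delta\to0$ if and only if $d(x,K)=O(\|x\|^{1-\gamma})$ as $\|x\|\to\infty$ in $C$. In particular, the Lipschitz rate characterizes the sets lying within bounded distance of their asymptotic cone, known as hyperbolic sets (see [6]).

We can now determine the exact conditions on the limit set. By a *perturbation* of a closed convex set $C$ we mean a boundedly continuous map $M$ with closed convex values, defined on some metrizable space, together with a point $w_0$ such that $M(w_0)=C$.

**Theorem 3.4.** *Let $C$ be a nonempty closed convex subset of a normed space $X$, and let $K=\operatorname{Rec}C$.*

*i) The maximum of $\limsup_{w\to w_0}\theta(R_M(w),K)$ over all perturbations of $C$ is $\varphi(C)$. Thus $R_M$ is conically upper continuous at $w_0$ for every perturbation if and only if $C$ is firm.*

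*ii) $R_M$ is cosmically upper continuous at $w_0$ for every perturbation if and only if $C$ is asymptotically compact or $C=X$.*

*Proof.* After a translation, $0\in C$. By Corollary 3.2 and Lemma 2.2, the upper limit in i) is at most $\varphi(C)$. For $n\ge2$, Theorem 3.3 provides closed convex sets $A_n$ with
$$\Delta(A_n,C)<1/n,\qquad\theta(\operatorname{Rec}A_n,K)\ge\varphi_C(n)-1/n.$$
By Lemma 2.3, $M(0)=C$, $M(1/n)=A_n$ is a perturbation. It attains the bound.

Sufficiency in ii) is trivial for $C=X$. For asymptotically compact $C$ it follows from Corollary 3.2 and Lemma 2.2.

For necessity, suppose that cosmic upper continuity holds for all perturbations, that $C\ne X$, and that $C$ is not asymptotically compact. By i) and Lemma 2.1, $C$ is firm. Hence $K\cap B$ is not compact, and $\dim X=\infty$. Also $K\ne X$.

We claim that $\partial K\cap S$ is not compact. This is clear if $K$ has empty interior. Otherwise choose $a,b$ and $\varepsilon>0$ such that $a+\varepsilon B\subseteq K$ and $(b+\varepsilon B)\cap K=\emptyset$. Each segment $[a+u,b+u]$ with $\|u\|\le\varepsilon$ meets $\partial K$. If $\pi$ is the quotient map onto $X/\mathbb R(b-a)$, it follows that $\pi(a+\varepsilon B)\subseteq\pi(\partial K\cap rB)$ for some $r$. The quotient is infinite dimensional, so $\partial K\cap rB$ is not compact. Since $\partial K$ is a cone, the claim follows.

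Choose $v_n\in\partial K\cap S$ with no convergent subsequence. Choose $z_n\to0$ with $\|z_n\|<1/2$ and $v_n+z_n\notin K$, and $f_n\in X^*$ with $\|f_n\|=f_n(v_n)=1$. The operators $T_nx=x+f_n(x)z_n$ are isomorphisms with $\|T_n^{-1}\|\le2$. Moreover,
$$e(T_nC\cap rB,C)\le2r\|z_n\|,\qquad e(C\cap rB,T_nC)\le r\|z_n\|.$$
So $M(0)=C$, $M(1/n)=T_nC$ is a perturbation, and $R_M(1/n)=T_nK$. The unit vectors $\nu(v_n+z_n)\in T_nK\setminus K$ have no cluster point. This contradicts Lemma 2.1. □

Necessity refers here to the whole class of perturbations. For an individual map, a constant one for instance, no condition on $C$ is necessary.

We turn to maps with arbitrary values. Outside a meager set, both alternative hypotheses of [10, Theorem 3.7] follow from a condition on one value, without convexity, closedness or separability. The proof adapts to directions at infinity the counting argument behind Fort's theorem on compact-valued maps [7].

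**Theorem 3.5.** *Let $X$ be a normed space and let $M$ be lower continuous on $\Omega$. There is a meager set $N\subseteq\Omega$ with the following property. If $w_0\notin N$ and the set $M(w_0)$ is asymptotically compact, then $M$ is firm, asymptotically compact and recessively upper continuous at $w_0$, and $R_M$ is closed and cosmically upper continuous at $w_0$.*

*Proof.* For integers $k,n\ge1$, call a finite family $x_1,\dots,x_m$ *$(k,n)$-separated* if
$$\|x_i\|>n\ \text{ for all } i,\qquad\|\nu(x_i)-\nu(x_j)\|>1/k\ \text{ for }i\ne j.$$
Let $s_{k,n}(w)\in\{0,1,\dots,\infty\}$ be the supremum of the sizes of such families in $M(w)$. The inequalities are strict and $M$ is lower continuous, so the sets $F_{k,n,m}=\{w:s_{k,n}(w)\le m\}$, $m=0,1,\dots$, are closed. The union $N$ of their boundaries is meager.

Let $w_0\notin N$, with $C=M(w_0)$ asymptotically compact, and put $K=\operatorname{Rec}C$. Fix $k$. By Lemma 2.2, $K\cap2B$ is compact and $\varphi_C(n)<1/(4k)$ for some $n$. The vectors $\nu(x)$ with $x\in C$, $\|x\|>n$, are therefore covered by finitely many open balls of radius $1/(2k)$. Hence $m=s_{k,n}(w_0)$ is finite. Since $w_0\notin N$, the set $F_{k,n,m}$ is a neighborhood of $w_0$.

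Take a $(k,n)$-separated family $x_1,\dots,x_m$ in $C$. By lower continuity there is a neighborhood $W\subseteq F_{k,n,m}$ of $w_0$ such that each $M(w)$, $w\in W$, contains a $(k,n)$-separated family $y_1,\dots,y_m$ with $\|\nu(y_i)-\nu(x_i)\|<1/k$.

Let $w\in W$ and $x\in M(w)$ with $\|x\|>n$; there is no such point if $m=0$. The family $y_1,\dots,y_m,x$ is not $(k,n)$-separated, so $\|\nu(x)-\nu(y_i)\|\le1/k$ for some $i$. Consequently
$$d(\nu(x),K)\le2/k+\varphi_C(n)<3/k.$$
As $k$ is arbitrary, $M$ is firm at $w_0$. Lemma 2.2 ii) shows that $R_M$ is closed at $w_0$, and Lemma 2.2 iii) gives the rest. □

The set $N$ is needed: take $M(0)=\{0\}$ and $M(w)=\{0\}\cup[1/w,\infty)$ for $0<w\le1$. Nor can asymptotic compactness be weakened to firmness here. For $w\in[0,1)$, let $M(w)$ be the subspace of $L^2[0,1]$ of functions vanishing outside $[0,w]$. This map is lower continuous with firm values, but $R_M=M$ is nowhere conically upper continuous.

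## 4. Maps with prescribed asymptotic directions

We now ask what continuity of $M$ implies about $R_M$ when no value is assumed to be firm. We begin with arbitrary sets.

**Theorem 4.1.** *Let $X$ be a separable normed space and $R$ a cone-valued map from $\Omega$ to $X$. The following are equivalent:*

*a) $R=R_M$ for some lower continuous map $M$;*

*b) $R=R_M$ for some boundedly continuous map $M$ with closed values;*

*c) the complement of the graph of $R$ has the form $\bigcup_{k\ge1}F_k\times U_k$, with $F_k$ closed in $\Omega$ and $U_k$ open in $X$.*

*When they hold, $R$ is closed at every point outside a meager set.*

*Proof.* Clearly b) implies a). Assume a). For $U$ in a countable base of $X$ and $n\ge1$, the set
$$F_{U,n}=\{w:M(w)\cap tU=\emptyset\text{ for all }t>n\}$$
is closed. Moreover, $v\notin R_M(w)$ if and only if $(w,v)\in F_{U,n}\times U$ for some $U$ and $n$. This gives c).

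Assume c), and fix a metric on $\Omega$. For each $n$, let $D_n$ be a maximal subset of $S$ with mutual distances at least $1/n$. It is countable, and every unit vector is at distance less than $1/n$ from one of its points. List the pairs $(n,u)$, $u\in D_n$, without repetition as $(n_j,u_j)$, $j\ge1$. Let $V_j$ be the open ball with center $u_j$ and radius $1/n_j$. With $d(w,\emptyset)=\infty$, define
$$\chi_j(w)=\min\big(\{1\}\cup\{d(w,F_k):k\le n_j,\ V_j\subseteq U_k\}\big),$$
$$M(w)=\{0\}\cup\{\,j u_j/\chi_j(w):\chi_j(w)>0\,\}.$$

The functions $\chi_j$ are continuous, and only indices $j\le r$ contribute to $M(w)\cap rB$. If $\chi_j(w_0)>0$, the $j$th point depends continuously on $w$ near $w_0$. If $\chi_j(w_0)=0$, that point is absent or outside $rB$ for $w$ near $w_0$. Hence $M$ has closed values and is boundedly continuous.

Let $v\in R(w)\cap S$. For each $n$ choose $j$ with $n_j=n$ and $v\in V_j$. If $V_j\subseteq U_k$, then $v\in U_k$, so $w\notin F_k$. Thus $\chi_j(w)>0$. These indices $j$ tend to infinity and $u_j\to v$, so $v\in R_M(w)$.

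Conversely, let $v\in R_M(w)\cap S$. Then $u_j\to v$ along a sequence of distinct indices with $\chi_j(w)>0$. As each $D_n$ is $1/n$-separated, $n_j\to\infty$ along this sequence. If $(w,v)\in F_k\times U_k$, then eventually $k\le n_j$ and $V_j\subseteq U_k$, which gives $\chi_j(w)=0$. This is impossible, so $v\in R(w)$. We have proved b).

Finally, let $w_0\notin\bigcup_k\partial F_k$ and $v\notin R(w_0)$. Then $(w_0,v)$ lies in some open set $(\operatorname{int}F_k)\times U_k$, which misses the graph. So $R$ is closed at $w_0$. □

For convex sets the answer involves the weak topology, whose use was proposed in [10, Section 7]. Call $M$ *Mosco continuous* if it has closed convex values and is lower continuous and weakly closed at every point. The next lemma is standard; part ii) repeats the argument of [10, Theorem 3.4] with weak limits.

**Lemma 4.2.** *i) A boundedly continuous map with closed convex values is Mosco continuous.*

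*ii) If $M$ is Mosco continuous, then $R_M$ is weakly closed at every point.*

*iii) If $X$ is reflexive, a cone-valued map that is weakly closed at $w_0$ is weakly cosmically upper continuous at $w_0$.*

*Proof.* Let $w_n\to w_0$. In i), if $x_n\in M(w_n)$ tends weakly to $x$, then $(x_n)$ is bounded, so $d(x_n,M(w_0))\to0$. The distance to a convex set is weakly lower semicontinuous, hence $x\in M(w_0)$.

In ii), let $v_n\in R_M(w_n)$ tend weakly to $v$. Choose $a_n\in M(w_n)$ tending to some $a\in M(w_0)$. For $t\ge0$ we have $a_n+tv_n\in M(w_n)$, so $a+tv\in M(w_0)$. Thus $v\in R_M(w_0)$.

In iii), suppose that $v_n\in R(w_n)\cap B$ lies outside a weakly open set $U\supseteq R(w_0)\cap B$. A subsequence converges weakly to a point of $(R(w_0)\cap B)\setminus U$, a contradiction. □

**Theorem 4.3.** *Let $X$ be a separable reflexive Banach space, and let the values of $R$ be closed convex cones in $X$. The following are equivalent:*

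*a) $R=R_M$ for some Mosco continuous map $M$;*

*b) $R$ is weakly closed at every point;*

*c) $R$ is weakly cosmically upper continuous at every point;*

*d) $R=R_M$ for a map $M$ with closed convex values containing $B$ and such that $\Delta(M(w),M(w_0))\to0$ as $w\to w_0$, for every $w_0$.*

*Proof.* Lemmas 2.3 and 4.2 give d) ⇒ a) ⇒ b) ⇒ c). Assume c), and put
$$P(w)=\{f\in X^*:f\le0\text{ on }R(w)\}.$$
Given $g\in X^*$, let $s=\sup\{g(v):v\in R(w)\cap B\}$. Since $g\le s\|\cdot\|$ on the convex cone $R(w)$, the sandwich form of the Hahn–Banach theorem gives $h\in X^*$ with $\|h\|\le s$ and $h\ge g$ on $R(w)$. Then $g-h\in P(w)$, so
$$d(g,P(w))\le\sup\{g(v):v\in R(w)\cap B\}.$$
If $g\in P(w_0)$, apply c) to the weakly open sets $\{g<\varepsilon\}$. We obtain $d(g,P(w))\to0$ as $w\to w_0$. Thus $P$ is lower continuous for the norm of $X^*$.

We use a result of Michael [13, Lemma 5.2]: a lower continuous map from a perfectly normal space to the nonempty closed convex subsets of a separable Banach space has countably many continuous selections whose values are dense in each value of the map. It applies because $\Omega$ is metrizable and $X^*$ is separable. Let $f_n$, $n\ge1$, be such selections of $P$, and set
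$$g_n(w)=\frac{f_n(w)}{1+\|f_n(w)\|},\qquad p_w(x)=\sum_{n\ge1}2^{-n}\max\{g_n(w)(x),0\}.$$
Each $p_w$ is a gauge with $p_w\le\|\cdot\|$. It vanishes at $x$ exactly when $f(x)\le0$ for all $f\in P(w)$. By the bipolar theorem this means $x\in R(w)$. So $M(w)=C_{p_w}$ contains $B$ and $R_M=R$. Lemma 2.3 gives
$$\Delta(M(w),M(w_0))\le\sum_{n\ge1}2^{-n}\|g_n(w)-g_n(w_0)\|,$$
which tends to $0$ by dominated convergence. □

In finite dimensions this is an exact converse to [10, Theorem 3.4 ii)]. Every closed map whose values are convex cones equals $R_M$ for some closed, lower continuous, convex-valued $M$.

## 5. Dependence on the space

Beer and Borwein [3] showed that basic properties of Mosco convergence characterize reflexivity. In the same spirit, three continuity properties of $R_M$ characterize three classes of Banach spaces. Outside each class, the corresponding property can fail at every point.

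Call a map $M$ with closed convex values on a metric space *Lipschitz* if $\Delta(M(w),M(w'))\le L\,d(w,w')$ for some constant $L$. Such a map is boundedly continuous, hence Mosco continuous.

**Theorem 5.1.** *Let $X$ be a Banach space.*

*i) If $\dim X<\infty$, then $R_M$ is cosmically upper continuous everywhere for every Mosco continuous $M$. Otherwise there is a Lipschitz map $M$ on $[0,1]$ for which $R_M$ is nowhere conically upper continuous.*

*ii) If $X$ is reflexive, then $R_M$ is weakly cosmically upper continuous everywhere for every Mosco continuous $M$. Otherwise there is a Lipschitz map $M$ on $[0,1]$ for which $R_M$ is nowhere weakly cosmically upper continuous.*

*iii) If $X$ is separable and reflexive, then $R_M$ is lower continuous outside a meager set for every Mosco continuous $M$. Otherwise there is a Lipschitz map $M$ on a nonempty complete metric space for which $R_M$ is nowhere lower continuous.*

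*Proof.* The positive assertions of i) and ii) follow from Lemma 4.2; the first is already in [10].

For the positive assertion of iii), fix $x\in X$. The function $w\mapsto d(x,R_M(w))$ is lower semicontinuous. Indeed, if $w_n\to w_0$, nearest points to $x$ in $R_M(w_n)$ form a bounded sequence, its weak subsequential limits lie in $R_M(w_0)$, and the norm is weakly lower semicontinuous. A real lower semicontinuous function is continuous outside a meager set. Apply this to a countable dense set of points $x$. Since distances are $1$-Lipschitz in $x$, all the functions $d(x,R_M(\cdot))$ are continuous at each point outside one meager set. At these points $R_M$ is lower continuous.

The counterexamples share one construction. Let $Z$ be a closed subspace of $X$, and let $h_i:\Omega\to X^*$ be maps with a common Lipschitz constant. Define the gauge $p_w$ to be $\sup_i|h_i(w)(\cdot)|$ on $Z$ and $+\infty$ elsewhere. By Lemma 2.3, $M(w)=C_{p_w}$ is Lipschitz, and
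$$R_M(w)=\{z\in Z:h_i(w)(z)=0\text{ for all }i\}. \tag{2}$$
Let $q_1,q_2,\dots$ list the rationals of $[0,1]$ without repetition.

*Infinite dimensional spaces.* The space $X$ contains a normalized basic sequence (see [12]). Extending its coordinate functionals, we get unit vectors $x_n$ and functionals $f_n$ with $\|f_n\|\le c$ and $f_n(x_m)=\delta_{nm}$. Take $Z=X$ and $h_n(w)=|w-q_n|f_n$.

By (2), $x_n\in R_M(q_n)$, whereas $R_M(w)\subseteq\ker f_n$ for $w\ne q_n$. Hence $\theta(R_M(q_n),R_M(w))\ge1/c$ whenever $q_n\ne w$. This proves i).

*Nonreflexive spaces.* By a theorem of James [9], a nonreflexive Banach space admits vectors $x_m$ and functionals $f_n$ ($m,n\ge0$) of norm at most $1$ such that
$$f_n(x_m)=\tfrac12\ \text{ for }n\le m,\qquad f_n(x_m)=0\ \text{ for }n>m.$$
Let $Z$ be the closed span of the $x_m$. Then $f_n(z)\to0$ for all $z\in Z$.

First take $h_n(w)=|w-q_n|(f_n-f_{n+1})$ for $n\ge1$. Then $x_m\in R_M(q_m)$ for $m\ge1$. Given $w$, choose $k\ge1$ such that $q_n\ne w$ for all $n\ge k$. If $z\in R_M(w)$, then $f_k(z)=f_{k+1}(z)=\cdots$, so $f_k(z)=0$. The weakly open set $\{f_k<1/2\}$ therefore contains $R_M(w)$ but no $x_m$ with $m\ge k$. The corresponding points $q_m$ are dense, which proves ii).

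For lower continuity, take instead
$$t_n(w)=\sum_{k\ge1}2^{-k}\max\{1-n|w-q_k|,0\}\qquad(n\ge0),$$
$$h_n(w)=\frac{|w-q_n|}{n}\,\big(f_n-t_n(w)f_0\big)\qquad(n\ge1).$$
The function $t_n$ is $n$-Lipschitz with values in $[0,1]$, so $h_n$ is $3$-Lipschitz. The sequence $t_n(w)$ starts at $1$ and is nonincreasing. Its limit is $2^{-k}$ if $w=q_k$, and $0$ if $w$ is irrational.

If $z\in R_M(q_k)$, then $f_n(z)=t_n(q_k)f_0(z)$ for $n\ne k$. Letting $n\to\infty$ gives $f_0(z)=0$. Hence
$$R_M(q_k)=\{z\in Z:f_n(z)=0\text{ for all }n\ge0,\ n\ne k\}.$$
The open set $\{f_k>0\}$ meets $R_M(q_k)$, at $x_k-x_{k-1}$, but meets no $R_M(q_i)$ with $i\ne k$. So $R_M$ is not lower continuous at $q_k$.

If $w$ is irrational, the vector $z=\sum_{m\ge0}(t_m(w)-t_{m+1}(w))x_m$ satisfies $f_n(z)=t_n(w)/2$ for all $n$. Thus $z\in R_M(w)$ and $f_0(z)>0$. The open set $\{f_0>0\}$ meets no $R_M(q_i)$, so $R_M$ is not lower continuous at $w$ either.

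*Nonseparable reflexive spaces.* No countable subset of $X^*$ separates the points of $X$. Otherwise its span would be dense by reflexivity, and $X^*$ and $X$ would be separable. By transfinite induction we can therefore choose, for every countable ordinal $\gamma$, a unit vector $x_\gamma\in\bigcap_{\beta<\gamma}\ker f_\beta$ and a functional with $\|f_\gamma\|=f_\gamma(x_\gamma)=1$.

Let $\Omega$ be the set of sequences of countable ordinals. Give it the complete metric $d(w,w')=2^{-n}$, where $n$ is the first index at which $w$ and $w'$ differ. Let $F_\gamma$ be the set of sequences all of whose terms are at most $\gamma$. These sets are closed and nowhere dense, increase with $\gamma$, and cover $\Omega$.

Take $Z=X$ and $h_\gamma(w)=d(w,F_\gamma)f_\gamma$. If $w\in F_\gamma$, then $x_\gamma\in R_M(w)$, because $f_\beta(x_\gamma)=0$ for $\beta<\gamma$ and $h_\beta(w)=0$ for $\beta\ge\gamma$. On the dense set $\Omega\setminus F_\gamma$, the values of $R_M$ lie in $\ker f_\gamma$. Hence $R_M$ is not lower continuous at $w$. This completes the proof of iii). □

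## 6. Conclusion

For boundedly continuous maps with closed convex values, the two conclusions of [10, Theorem 3.7] correspond to different properties of the limit set. Conic upper continuity for all perturbations is equivalent to firmness. Cosmic upper continuity for all perturbations is equivalent to asymptotic compactness, unless the set is the whole space. We have not characterized the maps $R_M$ for Mosco continuous $M$ outside separable reflexive spaces. Nor have we done so for convex-valued maps that are only closed and lower continuous in an infinite dimensional space.

We have used the weak topology only to measure convergence, and have kept the asymptotic cone defined by the norm. At the beginning of [10, Section 3] it is left open whether, in a topological vector space, the cone defined by nets agrees with $\bigcap_D\operatorname{cl}\operatorname{cone}(A\setminus D)$, where $D$ runs over the closed bounded sets. It need not. Give an infinite dimensional normed space its weak topology, and let $A=\{f=1\}$ with $0\ne f\in X^*$. The first cone lies in $\ker f$. Every weak neighborhood of a point of $A$ contains a line lying in $A$, so each $A\setminus D$ is weakly dense in $A$. The second cone therefore contains $A$.
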